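\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Structure-Preserving Path Abstraction for\\ Planar and Acyclic Markov Reward Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Structure-Preserving Path Abstraction}
\institute{}
\maketitle

\begin{abstract}
Path abstraction replaces a set of states of a Markov chain by direct transitions from its inputs to its outputs.
The result is exact, but it can be dense and lose the structure of the model.
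We show that, in two settings, the structure can be kept at the price of an additive error $\eps$ in the exit distributions.
Let $A$ be a set of states that has $k$ boundary states and is left with probability one.
If the chain is planar, or drawn on an orientable surface of genus $g$, then $A$ can be replaced by $\mathrm{poly}((k+g)/\eps)$ states such that the chain stays on the same surface and the expected reward of a passage from each boundary state is unchanged.
The bound depends neither on $|A|$ nor on the probabilities, and the chain need not be reversible.
This is an existence result, and the polynomial has large degree.
If $A$ is acyclic, then, on any graph, reweighting its transitions reduces it to a minor with $O(k^7/\eps^6)$ states, which can be computed with polynomially many arithmetic operations.
\end{abstract}

\section{Introduction}

Probabilistic model checking (PMC) computes quantities such as reachability probabilities and expected rewards (ERs) of Markov chains.
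\emph{Path abstraction}, due to \'Abrah\'am et al.~\cite{AJWKB10}, does so piece by piece: it takes a set of states and replaces all paths through it by direct transitions.
Hartmanns and Modderman proved it correct for arbitrary sets of states~\cite{HM25}, extended it to Markov reward models (MRMs)~\cite{HM26}, and formalised it in Isabelle~\cite{HM26b}.

One argument for the technique in~\cite{HM26} is that, unlike state elimination, it does not add to the number of transitions.
This holds for sets with one input or one output, but not in general.
A cycle with $r$ inputs and $r$ outputs turns into the complete bipartite graph $K_{r,r}$ (Example~\ref{ex:cycle}).
The abstract model can thus be denser than the concrete one, and an abstract counterexample need not resemble the system that it explains.
We ask whether a large set of states can be summarised by a small chain \emph{of the same shape}.

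Planarity is the basic test case.
One cannot simply draw the exact abstraction and repair its crossings, because Markov chains have no planar crossover gadget.
Indeed, if the boundary states $s_1,s_2,t_2,t_1$ lie on a face in this order, then the exit probabilities satisfy $H(s_1,t_1)H(s_2,t_2)\geqslant H(s_1,t_2)H(s_2,t_1)$~\cite{Fom01}.
By compactness, finitely many planar chains with $k$ boundary states approximate all others up to a given error, but this gives no bound on their size.

Such questions are studied under the name of vertex sparsification.
Planar resistor networks whose terminals lie on one face have exact planar equivalents of quadratic size~\cite{CIM98}, and Postnikov~\cite{Pos06} developed a corresponding theory for directed networks in a disc.
For terminals in arbitrary position, Li and Schild~\cite{LS18} showed that an \emph{undirected} graph, that is, a reversible chain, has a reweighted minor of near-linear size that approximates it spectrally.
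There are also small minors that preserve qualitative reachability~\cite{GHP20}, and small planar graphs that approximate undirected distances~\cite{CKT22}.
Directed chains can be sparsified~\cite{CKP17,CGP18}, but sparsifying the exact abstraction does not restore planarity.
We know of no polynomial bound for non-reversible chains with terminals in arbitrary position.

\paragraph{Contributions.}
We prove such a bound for all chains on a given orientable surface (Theorem~\ref{thm:surface}).
For acyclic sets of states in arbitrary graphs, we prove that the small chain can be taken to be a reweighted part of the original one, with its original rewards (Theorem~\ref{thm:acyclic}).
Both errors are additive.
We do not obtain small minors for cyclic sets in arbitrary graphs.

We borrow several ideas.
Simplifying a graph by random steps that preserve its behaviour in expectation is the approach of~\cite{LS18}.
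Rescaling a chain to a flow and perturbing this flow along short cycles come from~\cite{CKP17,CGP18}.
Exact simplification inside a disc rests on~\cite{Pos06}, and the acyclic case uses path switching as in~\cite{KM59}.
The new difficulty is that, for directed chains, these tools get stuck on honeycomb lattices.
We overcome it by a single biased step that creates a defect in the honeycomb.
A geometric argument shows that the defect cannot heal, so it enables a long run of unbiased steps, which pays for the bias.

\section{Background}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\one_t$ for the unit vector at $t$.
For a function $z$ on a set $Z$, we let $\osc_Z(z)=\max_{v,v'\in Z}\|z(v)-z(v')\|$.
All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Markov Reward Models and Path Abstraction}

An \textbf{MRM} $\M=(S,s_0,\P,R)$ has a finite state space $S$, an initial state $s_0$, transition probabilities $\P(st)$, and real transition rewards $R(st)$.
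As in~\cite{HM26}, we extend $\P$ multiplicatively and $R$ additively to words over $S$, and we write $\P(L)$ for the total probability of a prefix-free language $L$.
The \emph{graph} of $\M$ has an edge for each transition of positive probability.

\begin{definition}
An \textbf{abstraction set} is a set $A\subseteq S\setminus\{s_0\}$ that is left with probability one from each of its states.
Its \textbf{boundary} $K$ consists of the states outside $A$ with a transition to or from $A$, and $K_0=\{s\in K\colon\P(sA)>0\}$ is its set of \textbf{sources}.
A \textbf{passage} from $s\in K_0$ to $t\in K$ is a path in $sA^+t$.
We set
\[
H(s,t)=\frac{\P(sA^+t)}{\P(sA)},\qquad
W(s,t)=\frac{1}{\P(sA)}\sum_{x\in sA^+t}\P(x)R(x).
\]
\end{definition}
Throughout, $k=|K|$ and $K_0\neq\varnothing$.
Path abstraction replaces the passages from $s$ to $t$ by one transition with probability $\P(sA)H(s,t)$ and reward $W(s,t)/H(s,t)$.\footnote{In~\cite{HM26}, the input states belong to the abstraction set and survive the abstraction. Our $A$ corresponds to the states that disappear, and our $K$ to the inputs and outputs.}

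\begin{example}\label{ex:cycle}
Let $A$ be a directed cycle $a_1\cdots a_r$, where $a_i$ is entered from $s_i$ and is left towards $t_i$ with probability $\frac12$.
This graph is planar and has $3r$ transitions.
All $r^2$ probabilities $H(s_i,t_j)$ are positive, so the abstraction is not planar for $r\geqslant3$.
\end{example}

\subsection{Graphs on Surfaces}

Let $\Sigma$ be the closed orientable surface of genus $g$.
For a non-empty graph drawn on $\Sigma$ without crossings, Euler's formula can be written as
\begin{equation}\label{eq:euler}
\sum_{\text{faces }F}\bigl(6\chi(F)-|F|\bigr)+\sum_{\text{vertices }v}(6-2\deg v)=12-12g,
\end{equation}
where $|F|$ is the length of the boundary of $F$, and $\chi(F)=1$ if $F$ is a disc and $\chi(F)\leqslant0$ otherwise.
We use two more standard facts.
\begin{description}
\item[Developing.] A disc glued from regular polygons, with total angle $2\pi$ at each interior vertex, has an orientation-preserving, locally isometric map to the plane.
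Its boundary maps to a closed polygon, and its area is the signed area enclosed by that polygon.
\item[Parallel curves.] Mark $k\geqslant1$ points of $\Sigma$.
Disjoint simple closed curves that avoid them, none of which bounds a disc without marked points, fall into $O(k+g)$ isotopy classes.
If a class has several curves, they all lie in an annulus without marked points that is bounded by two of them (see~\cite{FM12}).
\end{description}

A \textbf{plabic graph} is a graph drawn in a disc, with $b$ vertices of degree one on the boundary circle.
Its other vertices are coloured with two colours, have degree at least two, and are connected to the boundary.
The \emph{moves} on plabic graphs are:
inserting or suppressing a vertex of degree two;
contracting an edge between two vertices of the same colour, or the inverse operation;
and the \emph{square move}, which switches the colours around a face bounded by four vertices of degree three with alternating colours.

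\begin{theorem}[Postnikov~\cite{Pos06}; see also~\cite{FWZ21}]\label{thm:postnikov}
If a plabic graph has more than $b^2/4+1$ faces, then a sequence of moves turns it into one that has a loop or two edges joining the same pair of vertices.
\end{theorem}
This is the contrapositive of the bound on the number of faces of a \emph{reduced} plabic graph.

\section{Structure-Preserving Path Abstraction}

We allow the abstraction to keep a few auxiliary states and to make a small error.
Throughout, $0<\eps\leqslant1$.

\begin{definition}
An \textbf{$\eps$-abstraction} of $A$ in $\M$ is an MRM on $(S\setminus A)\uplus A'$ that agrees with $\M$ on the transitions within $S\setminus A$, and in which $A'$ is an abstraction set with boundary contained in $K$, such that $\P'(sA')=\P(sA)$ for all $s\in K$ and
\[
\sum_{t\in K}|H'(s,t)-H(s,t)|\leqslant\eps\qquad\text{for all }s\in K_0.
\]
\end{definition}
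The two models can be coupled passage by passage.
Thus the probability of any event concerning the sequence of states visited outside $A$, such as reaching a goal, changes by at most $\eps/2$ times the expected number of passages in $\M$.

\begin{theorem}\label{thm:surface}
Let the graph of $\M$ be drawn without crossings on the orientable surface $\Sigma$ of genus $g$, and let $A$ be an abstraction set with $k$ boundary states.
Then $A$ has an $\eps$-abstraction with
\[
|A'|=O\bigl(((k+g)/\eps^2)^{50}\bigr)
\]
whose graph can be drawn without crossings on $\Sigma$, and in which $\sum_tW'(s,t)=\sum_tW(s,t)$ for all $s\in K_0$.
In particular, planar MRMs have planar $\eps$-abstractions of size polynomial in $k/\eps$.
\end{theorem}
We have not tried to optimise the exponent.

\begin{theorem}\label{thm:acyclic}
Let $\M$ be any MRM, and let $A$ be an abstraction set with $k$ boundary states that induces an acyclic graph.
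Let $\rho>0$ bound the sum of the absolute rewards along every passage.
By changing only the probabilities of existing transitions, possibly to zero, and discarding states that can no longer be entered, one obtains an $\eps$-abstraction such that
\begin{enumerate}
\item only $O(k^7/\eps^6)$ states of $A'$ have more than one successor, and
\item $\sum_t|W'(s,t)-W(s,t)|\leqslant\eps\rho$ for all $s\in K_0$.
\end{enumerate}
It can be computed with polynomially many arithmetic operations.
\end{theorem}
Abstracting a state with a single successor contracts its outgoing edge.
Theorem~\ref{thm:acyclic} therefore leads to a \emph{minor} of the graph of $\M$ with $O(k^7/\eps^6)$ states in place of $A$, and it never increases the number of transitions.

\begin{example}
Theorem~\ref{thm:acyclic} fails for cyclic sets.
Let $A$ be a long path with transitions in both directions, and with one source and one exit at each end.
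Choose the probabilities such that each source reaches the far exit with probability at least $\frac14$.
Every $\frac18$-abstraction obtained by reweighting must keep both directions, so every state of $A$ keeps at least two successors.
\end{example}

We prove Theorem~\ref{thm:surface} in Sects.~\ref{sec:networks} and~\ref{sec:bound}, and Theorem~\ref{thm:acyclic} in Sect.~\ref{sec:acyclic}.

\section{Flow Networks}\label{sec:networks}

We describe the passages through $A$ by the expected visiting times (EVTs) of their transitions, summed over all sources.
These numbers form a flow.

\subsection{Networks and Their Energy}

\begin{definition}
A \textbf{network} $\N$ is a directed multigraph drawn on $\Sigma$, with \textbf{terminals} $K$, \textbf{inner vertices} $V$, edges $E$, and a flow $f\colon E\to\RR_{>0}$.
The flow is conserved at inner vertices, each source has outflow $1$, and the other terminals have outflow $0$.
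Every inner vertex has a directed path to a terminal.
The \textbf{size} of $\N$ is $\nu(\N)=|E|-|V|$.
\end{definition}
In calculations, we treat a terminal as two vertices: an \emph{entry} with its outgoing edges and an \emph{exit} with its incoming edges.
By conservation, every inner vertex is reachable from an entry.
We write $e^-$ and $e^+$ for the tail and head of $e$, and $\Delta_ez=z(e^+)-z(e^-)$.

The random walk on $\N$ leaves a vertex along $e$ with probability $p_e$ proportional to $f_e$, and stops at an exit.
Let $h(v)\in\RR^K$ be its exit distribution from $v$, and let $H(\N)$ be the matrix with rows $h(s)$ for the entries $s\in K_0$.
Let $\psi(v)\in\RR^{K_0}$ be the distribution of the entry at which the walk on the \emph{reversed} network ends.
For a function $z$ on the vertices and a non-exit $v$, set
\[
(Lz)(v)=-\sum_{e\colon e^-=v}f_e\,\Delta_ez .
\]
Then $Lh=0$.
On functions that vanish at the exits, $L$ has an inverse $G$.
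The \textbf{energy} of an edge is $f_e(\|\Delta_eh\|^2+\|\Delta_e\psi\|^2)$, the sum of an $h$-energy and a $\psi$-energy.

\begin{lemma}\label{lem:basic}
Let $c_t$ be the inflow of exit $t$.
\begin{enumerate}
\item[(a)] We have $\psi_s(v)=G(s,v)$, and $f_e$ is the EVT of $e$ summed over the sources.
If $h'$ agrees with $h$ at the exits and has rows $H'$ at the entries, then
\begin{equation}\label{eq:perturb}
H'-H(\N)=\sum_v\psi(v)\,(Lh')(v)^{\top}.
\end{equation}
\item[(b)] The total energy is $2|K_0|-\sum_{s}\|h(s)\|^2-\sum_tc_t\|\psi(t)\|^2\leqslant2k$, where $s$ ranges over the entries and $t$ over the exits.
\item[(c)] Every edge satisfies $f_e\|\Delta_eh\|\leqslant2k$ and $f_e\|\Delta_e\psi\|\leqslant2k$.
\item[(d)] Let $Z_1,Z_2,\dots$ be disjoint sets of inner vertices, with $d_i$ edges starting in $Z_i$.
Identifying each $Z_i$ to one vertex, keeping the flows and dropping loops, changes $H(\N)$ by at most $2k\sum_id_i\osc_{Z_i}(\psi)$.
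\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z$ vanish at the exits.
In $\sum_v\psi_s(v)(Lz)(v)$, the coefficient of $z(v)$ is zero for inner $v$, because $\psi(v)$ is the flow-weighted average over the predecessors of $v$.
Hence the sum equals $z(s)$.
This gives $\psi_s(v)=G(s,v)$ and, with $z=h'-h$, also~\eqref{eq:perturb}.
The EVT of $e$ from $s$ is $G(s,e^-)f_e$, and $\sum_s\psi_s=1$.

(b) Since $Lh=0$, we have $\sum_ef_e\|\Delta_eh\|^2=\sum_ef_e(\|h(e^+)\|^2-\|h(e^-)\|^2)$, which telescopes by conservation.
The same holds for $\psi$ in the reversed network.

(c) Let $\pi$ be the probability that the walk from $e^+$ never visits $e^-$.
Then $\|\Delta_eh\|\leqslant2\pi$.
Moreover, $f_e\pi$ is the probability, summed over the sources, that the last departure from $e^-$ uses $e$, so $f_e\pi\leqslant k$.
For $\psi$, reverse the network.

(d) Let $h'$ be the new exit distribution, viewed as a function on $\N$.
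Then $Lh'$ vanishes outside the $Z_i$ and sums to zero on each $Z_i$.
So, in~\eqref{eq:perturb}, we may subtract from $\psi$ one of its values on each $Z_i$.
Now apply (c) in the new network.
\qed
\end{proof}

The EVTs of the passages through $A$ define a network with matrix $H$, after we drop loops and whatever has flow zero.
Conversely, a network defines a replacement for $A$.
We subdivide each edge once and use the probabilities $p_e$, multiplied by $\P(sA)$ at an entry $s$.
The transitions from $s$ into $A'$ get reward $\sum_tW(s,t)$, and all other new transitions get reward $0$.
This preserves the ER of a passage.

Every step below, apart from deleting edges, changes the drawing only in a thin neighbourhood of the current network and away from the terminals.
Hence no step creates a crossing with the rest of $\M$, which we can ignore from now on.

\subsection{Exact Steps}

A network is \textbf{coloured} if each inner vertex is declared either a \textbf{split}, which has exactly one incoming edge, or a \textbf{merge}, which has exactly one outgoing edge.
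There is then no directed cycle of splits only, as it would be unreachable, and no directed cycle of merges only, as it could not be left.

Any inner vertex can be \textbf{blown up} into a small directed cycle with one vertex per incident edge.
The new vertices can be coloured, and $\nu$ grows by one.
We may make the flows on the cycle as large as we like.
By Lemma~\ref{lem:basic}(b), the oscillation of $\psi$ on the cycle then tends to zero.
By Lemma~\ref{lem:basic}(d), the change in $H(\N)$ is thus arbitrarily small.

The following steps keep a network coloured.
They change neither $H(\N)$ nor the values of $h$ and $\psi$ at the vertices not involved.
\begin{enumerate}
\item Insert or suppress an inner vertex of degree two.
\item Contract an edge between inner vertices of the same colour, or do the inverse.
In the latter case, conservation determines the direction and flow of the new edge.
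\item If two edges join the same pair of inner vertices, remove one.
If they have the same direction, add their flows.
Otherwise they join a merge $m$ and a split $u$, and we delete $u\to m$ and subtract its flow from $m\to u$.
\end{enumerate}
The first two steps preserve $\nu$, and the third lowers it by one.
By suppressing, contracting and removing as long as possible, we reach a \textbf{normal} network.
In it, the inner vertices have degree at least three and induce a simple bipartite graph.
In particular, $\nu\leqslant|E|\leqslant3\nu$.

A \textbf{square} is a disc face bounded by four inner vertices of alternating colours, its \emph{corners}.
The edges of a square that lead from a merge to a split form a matching.
We call their number, which is $0$, $1$ or $2$, the \emph{type} of the square.
Squares of type $2$ are directed cycles.

\begin{lemma}\label{lem:squaremove}
If the corners of a square have degree three, then its edges can be given new directions and flows such that the colours are switched and $H(\N)$ changes arbitrarily little.
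A square of type $2$ becomes one of type $0$, with no change at all in $H(\N)$ or in $h$ and $\psi$ outside the square.
\end{lemma}

\begin{proof}
Two edges enter the square and two leave it.
The square affects the rest of the network only through the positive $2\times2$ matrix $Q$ of flows from the former to the latter.
The row and column sums of $Q$ are fixed, so $Q$ ranges over an open interval.
One point of this interval has $\det Q=0$ and divides it into two halves.

In type $0$, the entries of $Q$ are the flows on the square, so every $Q$ is attained.
In type $2$, the entering and leaving edges alternate as they do in type $0$, but the colours are opposite.
Let the least flow on the directed cycle go from $0$ to $\infty$.
Then $Q$ moves continuously from an end of the interval to the point with $\det Q=0$.
The two orientations of the cycle thus cover the two halves.
If we start from type $0$ with $\det Q=0$, we first perturb $Q$ slightly.

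In type $1$, the first entering edge is joined to the first leaving edge by a direct edge with some flow $d$, and all other flow passes through the edge from the merge to the split.
Then $\det Q=d\,Q_{22}>0$.
As $d$ varies, $Q$ covers the half with $\det Q>0$.
The mirror image, whose direct edge joins the second pair, has the opposite colours and covers the same half.
\qed
\end{proof}

\begin{lemma}\label{lem:disc}
Let $\N$ be coloured.
Suppose that a closed curve avoids the vertices, crosses $b$ edges, and bounds a disc that contains no terminal and is divided by $\N$ into more than $b^2/4+1$ faces.
Then there are coloured networks of smaller size whose matrices are arbitrarily close to $H(\N)$.
\end{lemma}

\begin{proof}
The part of $\N$ in the disc is a plabic graph.
We follow the moves of Theorem~\ref{thm:postnikov}, using the first two exact steps and Lemma~\ref{lem:squaremove}.
A loop cannot arise in a coloured network, so eventually the third exact step applies.
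\qed
\end{proof}

\subsection{Fair Steps}

A \textbf{fair step} of \emph{amplitude} $\|D\|$ replaces $\N$ by one of two coloured networks with matrices $H(\N)\pm D$, chosen by a fair coin.
Neither of the two is larger than $\N$, and at least one is smaller.
Fair steps come from perturbations of rank one.

\begin{lemma}\label{lem:rankone}
Let $a<0<b$, and let $f_x$, for $x\in[a,b]$, be non-negative edge weights that are positive for $a<x<b$, with $f_0=f$.
Suppose that their operators satisfy $(L-L_x)z=x\lambda(z)w$ for a fixed function $w$ and a linear functional $\lambda$.
Then there are $x_+$ and $x_-$, at least one of which is an endpoint of $[a,b]$, and a number $0<\sigma\leqslant2\min(|a|,b)$ with the following property.
Under $f_{x_\pm}$, every vertex reaches an exit, and
\[
h_\pm=h\pm\sigma\,(Gw)\,\lambda(h),\qquad G_\pm=G\pm\sigma\,(Gw)(\lambda G).
\]
In particular, $H(\N)$ changes by $\pm\sigma\bigl(\sum_vw(v)\psi(v)\bigr)\lambda(h)^\top$.
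\end{lemma}

\begin{proof}
Let $\gamma=\lambda(Gw)$.
By the Sherman--Morrison formula, $L_x$ is invertible if and only if $x\gamma\neq1$.
The displayed formulas then hold with $\tau(x)=x/(1-x\gamma)$ in place of $\pm\sigma$.
Also, $L_x$ is invertible if and only if every vertex reaches an exit, which is the case for $a<x<b$.
Hence $\tau$ is continuous and increasing on $(a,b)$.

Let $\sigma$ be the smaller of $|\tau(a)|$ and $\tau(b)$, taken as possibly infinite limits.
Assume $b\leqslant|a|$; the other case is symmetric.
If $b\gamma\leqslant\frac12$, then $\tau(b)\leqslant2b$.
Otherwise $|\tau(a)|<1/\gamma<2b$.
We take $x_\pm=\tau^{-1}(\pm\sigma)$.
\qed
\end{proof}

\begin{lemma}[Edge step]\label{lem:edge}
If $\N$ is coloured and $p_e\leqslant\frac12$, then there is a fair step of amplitude at most $4f_e\|\Delta_eh\|$.
\end{lemma}

\begin{proof}
Multiply the weight of $e$ by $1+x$, and the weights of the other edges leaving $e^-$ by $1-xp_e/(1-p_e)$, for $-1\leqslant x\leqslant(1-p_e)/p_e$.
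Then $w=\one_{e^-}$, and $\lambda(z)$ is $f_e$ times the difference between $z(e^+)$ and the average of $z$ over the heads of those other edges.
Thus $\lambda(h)=f_e\Delta_eh/(1-p_e)$, and Lemma~\ref{lem:rankone} applies with $\sigma\leqslant2$.
We turn each outcome into a network by recomputing the EVTs and discarding what has flow zero.
At an endpoint, an edge disappears.
Discarding unreachable vertices with their outgoing edges does not increase $\nu$.
\qed
\end{proof}

The \textbf{weight} of a square of type $0$ or $1$ is the energy of its four edges.
The weight of a square of type $2$ is the $h$-energy of all edges leaving its splits plus the $\psi$-energy of all edges entering its merges.
An edge lies on at most two faces.
A split lies on at most two squares of type $2$, since they contain its only incoming edge, and likewise for a merge.
So the weights of all squares sum to at most $8k$.

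\begin{lemma}[Square step]\label{lem:square}
Every square of a normal network admits a fair step of amplitude at most twice its weight.
The step changes the network only at the square.
At every vertex other than the corners, it preserves $h$ and $\psi$ in expectation.
\end{lemma}

\begin{proof}
If the square has type $2$, we uncontract its corners to degree three and turn it into type $0$ by Lemma~\ref{lem:squaremove}.
This preserves the total $h$-energy, and the $h$-energy of every edge that does not start at a corner.
Edges leaving a merge have no $h$-energy.
The symmetric statements hold for $\psi$.
So the energy of the new square is at most the weight of the old one.

Now let the square have type $0$ or $1$, with splits $u_1,u_2$ and merges $m_1,m_2$.
We name them such that $u_1\to m_1$, $u_1\to m_2$ and $u_2\to m_2$ are edges.
Push $x$ units of flow around the square in the direction of $u_1\to m_1$.
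Since the square is not a directed cycle, the flow stays non-negative on a bounded interval $[a,b]$, and $\min(|a|,b)$ is the least flow $\mu$ on the square.
In type $1$, the edge $m_1\to u_2$ keeps a positive flow, and both $h$ and $\psi$ agree at its two ends, so we contract it for the calculation.
In both types,
\[
(L-L_x)z=x\,\bigl(z(m_1)-z(m_2)\bigr)\,(\one_{u_1}-\one_{u_2}).
\]
Let $\alpha=\psi(u_1)-\psi(u_2)$ and $\beta=h(m_1)-h(m_2)$.
By Lemma~\ref{lem:rankone}, the amplitude is at most $2\mu\|\alpha\|\|\beta\|\leqslant\mu\|\alpha\|^2+\mu\|\beta\|^2$.
Each of $\alpha$ and $\beta$ is a difference along two edges of the square, so this is at most twice its energy.
Each $f_x$ is a flow with the same values at the terminals.
Hence the new $\psi$ is given by $G_\pm$, and it averages to the old one, as does $h$.
\qed
\end{proof}

\section{The Size Bound on Surfaces}\label{sec:bound}

We first state the results that lead to Theorem~\ref{thm:surface} in Sect.~\ref{subsec:results}, and then prove them in Sect.~\ref{subsec:proofs}.

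\subsection{Results}\label{subsec:results}

The key statement is that a large network can always be simplified at a cost per unit of size that is summable over all sizes.
In it, $X$ stands for the error made so far.

\begin{proposition}\label{prop:step}
There is an absolute constant $C$ such that the following holds.
Let $\N$ be a coloured network of size $N=q^{50}$ with $q\geqslant C(k+g)$, and let $\|X\|\leqslant1$.
Then there is a coloured network $\N'$ of size $N'\leqslant N$ with
\begin{equation}\label{eq:goal}
\|X+H(\N')-H(\N)\|^2-\|X\|^2\leqslant\frac{\min(N-N',N/2)-\frac14}{qN}.
\end{equation}
\end{proposition}
It suffices to find a random $\N'$ for which~\eqref{eq:goal} holds in expectation.
We fix the parameters
\[
\varphi=q^{-15},\qquad \ell=\lceil q^3\rceil,\qquad \ell_0=\lceil4\log_2N\rceil,\qquad \ell_1=3\ell^2 .
\]
An edge is \textbf{light} if its flow is at most $\varphi$.
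A face of a normal network is \textbf{regular} if it is a disc bounded by six edges, none of them light, whose vertices are all inner and of degree three.

We measure distances between faces in the dual graph.
Around a regular face, the dual graph looks like the triangular lattice.
Let $B_r$ be the ball of radius $r$ around the origin in that lattice.
A \textbf{chart} is a map $\theta$ from $B_{\ell_1}$ to regular faces that sends the six neighbours of each point $y\in B_{\ell_1-1}$, in cyclic order, to the six neighbours of $\theta(y)$.
For $r<\ell_1$, the set $\theta(B_r)$ then consists of all faces within distance $r$ of the \emph{centre} $\theta(0)$.
A chart is \textbf{good} if, for both $r=\ell_0$ and $r=\ell$, the edges of the faces in $\theta(B_r)$ have total energy at most $96(2r+1)^2k/N$.

\begin{lemma}\label{lem:honeycomb}
If $\N$ is normal, then Proposition~\ref{prop:step} holds for $\N$, or at least $N/6$ faces are centres of good charts.
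\end{lemma}
So the only obstacle is a network that is a honeycomb almost everywhere.
The honeycomb is either wide or rolled up into thin tubes.

\begin{lemma}\label{lem:wide}
If $\N$ is normal and some good chart is injective on $B_\ell$, then Proposition~\ref{prop:step} holds for $\N$.
\end{lemma}

\begin{lemma}\label{lem:thin}
If $\N$ is normal and at least $N/6$ faces are centres of good charts that are not injective on $B_\ell$, then Proposition~\ref{prop:step} holds for $\N$.
\end{lemma}

\subsection{Proofs}\label{subsec:proofs}

Throughout, $q$ is large and $k,g\leqslant q$.

\begin{proof}[of Lemma~\ref{lem:honeycomb}]
A fair step of amplitude $\delta$ increases $\|X\|^2$ by $\delta^2$ in expectation, and it lowers the size with probability at least $\frac12$.
It thus gives~\eqref{eq:goal} if $\delta^2\leqslant1/(4qN)$.
Assume that there is no such step.

\emph{There are few light edges.}
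Suppose that $n$ light edges have $p_e\leqslant\frac12$.
One of them has $h$-energy at most $2k/n$, so Lemma~\ref{lem:edge} gives $\delta^2\leqslant32\varphi k/n$.
Hence $n=O(k\varphi qN)=O(Nq^{-13})$.
A light edge with $p_e>\frac12$ either shares its tail with one of these $n$ edges, or it leaves a merge.
In the latter case, the edges entering the merge are light and leave vertices with several outgoing edges.
So there are at most $4n$ light edges in all.

\emph{There are few squares and few edges at terminals.}
If there are $n'$ squares, then one has weight at most $8k/n'$.
Lemma~\ref{lem:square} gives $n'=O(k\sqrt{qN})=O(Nq^{-13})$.
The edges at terminals carry total flow at most $2k$, so all but $2k/\varphi$ of them are light.
Their number is therefore $O(Nq^{-13})$, too.

\emph{Most faces are regular.}
A disc face without terminals has even length, and its length is at least four.
So the positive terms in~\eqref{eq:euler} come only from squares, terminals, and faces that touch a terminal.
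They sum to $O(Nq^{-13})$.
Hence the absolute values of the negative terms also sum to $O(Nq^{-13})$.
A negative term has absolute value at least $|F|/7$ or $\frac12\deg v$, respectively.
It follows that the irregular faces have total length $O(Nq^{-13})$.

\emph{Most faces are centres of good charts.}
A \emph{dart} is an oriented edge of the dual graph.
There are at least $2N$ darts, and $O(Nq^{-13})$ of them start at an irregular face.
Let $\mathit{rot}$ turn a dart to the next one with the same start, and let $\mathit{rev}$ reverse it.
Then
\[
T_1=\mathit{rot}^3\circ\mathit{rev}\qquad\text{and}\qquad T_2=\mathit{rot}^{-1}\circ T_1\circ\mathit{rot}
\]
are permutations of the darts.
In the triangular lattice, they translate a dart by one step, along its own direction and at $60^\circ$ to it.
For a dart $d$, let $\theta_d(i,j)$ be the start of $T_2^jT_1^id$.
Suppose that this face is regular for all $|i|,|j|\leqslant\ell_1$.
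Then consecutive columns of these faces are joined by strips of dual triangles exactly as in the lattice, so $\theta_d$ is a chart.
Since each $T_2^jT_1^i$ is a permutation, this fails for only $O(\ell_1^2Nq^{-13})=O(N/q)$ darts.

For the same reason, the energy of $\theta_d(B_r)$, summed over the remaining darts $d$, is at most $(2r+1)^2\cdot6\cdot2\cdot2k$.
Here we use that a regular face has six darts and that an edge lies on two faces.
For each of the two radii, at most $N/4$ darts thus violate the energy bound.
At least $N$ darts give good charts, and each centre has six darts.
\qed
\end{proof}

For Lemma~\ref{lem:wide}, the idea is to delete one edge near the centre.
This changes $H(\N)$ by about $1/N$, which would not be summable if we paid it for every edge.
But a honeycomb with a fixed boundary has a fixed area, so it cannot form again, and squares remain available for $\Omega(\ell)$ fair steps.

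\begin{proof}[of Lemma~\ref{lem:wide}]
The hexagons in $\theta(B_{\ell-1})$ form an embedded disc, the \emph{patch}.

\emph{Creating a defect.}
Let $\mu_j>\varphi$ be the least flow on the hexagons in $\theta(B_j)$.
If $\mu_1\geqslant N^2$, set $j=0$.
Otherwise, by the choice of $\ell_0$, there is a $j$ with $1\leqslant j<\ell_0$ and $\mu_j\leqslant2\mu_{j+1}$.
Set $\mu=\mu_j$ and $\kappa=\mu/\mu_{j+1}\geqslant1$.
Choose a hexagon $F$ in $\theta(B_j)$ that has an edge with flow $\mu$.
Push $\mu$ units of flow around $F$ so as to cancel that edge, and delete the edges whose flow becomes zero.
We mark the resulting quantities with a prime.

Any two vertices of $F$ are still joined by a path of at most $11$ edges of the neighbouring hexagons, ignoring directions, and these edges have flow at least $\mu/\kappa$.
So no vertex is cut off from the terminals.
By conservation, the result is a coloured network, and it is smaller than $\N$.

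Let $z=h'-h$ and $I=\sum_ef'_e\|\Delta_ez\|^2$.
The paths just mentioned give $\osc_F(z)^2\leqslant11\kappa I/\mu$.
As $z$ vanishes at the exits, conservation gives $\frac12I\leqslant\sum_v\langle z(v),(L'z)(v)\rangle$.
Moreover, $L'z=(L-L')h$, so
\[
\tfrac12I\leqslant\sum_{e\in F}(f'_e-f_e)\langle z(e^-),\Delta_eh\rangle\leqslant6\mu\osc_F(z)\osc_F(h).
\]
For the last inequality, note that $f'-f$ is a circulation, so we may subtract a constant from $z$.
It follows that $\osc_F(z)=O(\kappa\osc_F(h))$ and $I=O(\omega)$, where
\[
\omega=\kappa\mu\bigl(\osc_F(h)^2+\osc_F(\psi)^2\bigr).
\]
The same estimates hold for $\psi'-\psi$, by reversing the network.
By~\eqref{eq:perturb}, the change in $H(\N)$ is $\sum_{e\in F}(f'_e-f_e)\psi(e^-)(\Delta_eh')^\top$.
Subtracting a constant from $\psi$ shows that its norm is $O(\omega)$.

If $\kappa\leqslant2$, then $\omega$ is at most a constant times the energy of $F$.
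If $\mu_1\geqslant N^2$, then Lemma~\ref{lem:basic}(c) gives $\omega=O(\kappa k^2/\mu)=O(k^2/N^2)$.
In both cases, $\omega=O(\ell_0^2k/N)$.
Since $f'\leqslant2f$, the energy of the patch is now $\En_0=O(\ell^2k/N)$.

\emph{The defect does not heal.}
Suppose that we have changed the network only well inside the patch, and that it is normal again and smaller than $\N$.
We claim that the patch contains a square.
The part of the network in the patch is connected, because every vertex reaches a terminal and hence the boundary cycle of the patch.
By Euler's formula, the sum of $6-|F'|$ over its faces $F'$ and of $6-2\deg v$ over its interior vertices $v$ depends only on that cycle and the degrees along it.
So the sum is still zero.
If there is no square, then no term is positive, and so all faces are hexagons and all interior degrees are three.
Developing the patch shows that its area is determined by its boundary.
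It thus has as many faces as it had in $\N$, and the size is unchanged.
This is a contradiction.

\emph{Using the defect.}
Let $J=\lfloor\ell/C_1\rfloor$ for a large constant $C_1$.
We alternate between making the network normal and taking a square step in the patch.
We stop as soon as we have taken $J$ square steps, or the size has dropped by at least $J$, or the energy of the patch exceeds $4\En_0$.

Each deleted edge causes at most two suppressions and two contractions.
Each square move causes a bounded number of uncontractions and contractions.
Every deletion lowers the size.
So we perform $O(J)$ operations in total.
The untouched honeycomb is normal and has no squares, so each operation extends the changed region by a bounded distance only.
For large $C_1$, all changes therefore stay well inside the patch, and by the claim a square is always available.

By Lemma~\ref{lem:square}, the values of $h$ and $\psi$ at the untouched vertices are martingales, and the flows outside the patch are fixed.
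The total energy is a concave function of these values, by Lemma~\ref{lem:basic}(b), and the energy outside the patch is a convex one.
Hence the energy of the patch is a non-negative supermartingale.
It exceeds $4\En_0$ with probability at most $\frac14$.

Let $T$ be the number of square steps taken.
Then $\E[N-N']\geqslant\frac12\E[T]$, and $T+(N-N')\geqslant J$ with probability at least $\frac34$.
So $\E[N-N']\geqslant J/4$.
As $N-N'\leqslant N/2$, the right-hand side of~\eqref{eq:goal} has expectation $\Omega(q^2/N)$.

The square steps have amplitude at most $8\En_0$ and form a martingale.
So the left-hand side of~\eqref{eq:goal} has expectation
\[
O(\omega+J\En_0^2)=O\bigl(q\log^2q/N+q^{17}/N^2\bigr),
\]
which is smaller for large $q$.
\qed
\end{proof}

For Lemma~\ref{lem:thin}, the idea is that $\psi$ is almost constant around a thin tube.
We can therefore pinch a long tube at both ends and abstract everything in between exactly.

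\begin{proof}[of Lemma~\ref{lem:thin}]
We may assume that Lemma~\ref{lem:disc} does not apply, since it gives~\eqref{eq:goal} at once.
Let $\theta$ be one of the given charts.
Choose distinct points $y,y'\in B_\ell$ with $\theta(y)=\theta(y')$ at the least possible distance, and a shortest lattice path between them in $B_\ell$.
The image of this path is a simple closed curve in the dual graph, and it crosses at most $2\ell$ edges of $\N$.

This curve does not bound a disc without terminals.
Otherwise the disc would have at most $\ell^2+1$ faces.
They would all lie within distance $\ell^2+\ell<\ell_1$ of the centre, and so be regular.
The dual graph would then triangulate the disc with all interior degrees equal to six.
Developing it would show that our lattice path is closed, contrary to $y\neq y'$.

Let $Z$ be the set of vertices of the at most $2\ell$ hexagons through which the curve passes.
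It contains both ends of every edge that the curve crosses.
It is connected by at most $12\ell$ edges, which are not light and have total energy $O(\ell^2k/N)$.
By the Cauchy--Schwarz inequality,
\[
\osc_Z(\psi)=O\Bigl(\sqrt{\ell^3k/(N\varphi)}\Bigr)=O(q^{-12.5}).
\]

The sets $Z$ of two charts can meet only if their centres are within distance $2\ell+1$.
Only $O(\ell^2)$ faces are that close to the centre of a chart.
So we can select $\Omega(N/\ell^2)$ curves whose sets $Z$, and hence the curves themselves, are pairwise disjoint.
By the fact on parallel curves, $\Omega(N/q^7)$ of them lie in one annulus without terminals that is bounded by two of them.

Let $Z_1$ and $Z_2$ be the sets of these two curves, and let $U$ consist of the other vertices in the annulus.
Then $U$ contains the sets of all intermediate curves, so $|U|=\Omega(N/q^7)$.
All neighbours of $U$ lie in $U\cup Z_1\cup Z_2$.

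Contract $Z_1$ and $Z_2$ to vertices $v_1$ and $v_2$.
By Lemma~\ref{lem:basic}(d), this changes $H(\N)$ by $O(k\ell q^{-12.5})=O(q^{-8.5})$.
Now $U$ is attached to $v_1$ and $v_2$ only.
We replace it by at most two edges, $v_1\to v_2$ and $v_2\to v_1$, which carry the flow that passed through $U$ from one vertex to the other.
This is an exact path abstraction, and the new edges can be drawn along a path through $U$.
Finally, we blow up $v_1$ and $v_2$ with negligible error, so that the network is coloured again.

The vertices in $U$ had degree at least three, so the size has dropped by at least $|U|/2-4$.
The right-hand side of~\eqref{eq:goal} is thus $\Omega(q^{-8})$, and the left-hand side is $O(q^{-8.5})$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:step}]
Make $\N$ normal by exact steps.
If this lowers the size, then~\eqref{eq:goal} holds.
Otherwise apply Lemmas~\ref{lem:honeycomb}, \ref{lem:wide} and~\ref{lem:thin}.
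\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:surface}]
Let $N_0=\lceil(C'(k+g)/\eps^2)^{50}\rceil$ with $C'=\max(C,100)$.
For a coloured network $\N$, set
\[
\Psi(\N)=\|H(\N)-H\|^2+\sum_{N_0<j\leqslant\nu(\N)}j^{-51/50}.
\]
The sum is at most $50N_0^{-1/50}\leqslant\eps^2/(2k)$.
Take the network of $A$ and blow up all its inner vertices, with a small enough error.
This gives a coloured network of some size $n$ with $\Psi\leqslant\eps^2/k$.

As long as the size $N$ is at least $2N_0$, apply Proposition~\ref{prop:step} with $X=H(\N)-H$.
The sum in $\Psi$ drops by at least $\min(N-N',N/2)/(qN)$.
So $\Psi$ drops by at least $1/(4qN)\geqslant1/(4n^2)$.
In particular, the condition $\|X\|\leqslant1$ persists.
As $\Psi\geqslant0$, the process ends.

We then have a network of size less than $2N_0$ with $\|H(\N)-H\|\leqslant\eps/\sqrt k$.
Each row of the error has $1$-norm at most $\eps$.
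After making the network normal, it has $O(N_0)$ edges, and we turn it into an MRM as described after Lemma~\ref{lem:basic}.
\qed
\end{proof}

\section{Acyclic Abstraction Sets}\label{sec:acyclic}

In an acyclic set, edge steps suffice, and no drawing is needed.
The idea is that a choice matters only if two independent passages can part there for good, and they do so at most once.

As before, we separate each boundary state into an entry and an exit, and we condition on entering $A$.
The resulting graph is acyclic.
For a passage $x$ that ends in $t$, let
\[
Y(x)=\bigl(\one_t,\ R(x)\one_t/\rho\bigr)\in\RR^{2k},
\]
so that $\|Y\|^2\leqslant2$.
Then $\E_s[Y]$ consists of row $s$ of $H$ and row $s$ of $W/\rho$.
For a source $s$ and an edge $e$, let $u^s_e$ be the probability of visiting $e^-$, and set
\[
D^s_e=\E_s[Y\mid e\text{ is used}]-\E_s[Y\mid e^-\text{ is visited}],\qquad
I^s_e=u^s_e\,p_e\,\|D^s_e\|,
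\]
with $D^s_e=0$ if $u^s_e=0$.

\begin{lemma}\label{lem:influence}
For every source $s$, we have $\sum_e(I^s_e)^{3/2}\leqslant3$.
\end{lemma}

\begin{proof}
We drop the superscript $s$.
The conditional expectations of $Y$ along a passage form a martingale.
Its increment at $e$, averaged over the histories that lead to $e^-$, is $D_e$.
By Jensen's inequality,
\begin{equation}\label{eq:first}
\sum_eu_ep_e\|D_e\|^2\leqslant\E\|Y\|^2\leqslant2 .
\end{equation}

Next, let $x$ and $x'$ be independent passages from $s$.
Let $\Gamma_e$ be the event that $x$ uses $e$ and $x'$ visits $e^-$.
Then $u_e^2p_eD_e=\E[(Y(x)-Y(x'))\one_{\Gamma_e}]$.

Consider the part of $\Gamma_e$ on which the two passages have a next common vertex $v$ after $e^-$.
Exchanging their portions before $e^-$ and their portions after $v$ is a measure-preserving involution of this part.
So there we may replace $x$ by the passage that follows $x$ between $e^-$ and $v$ and follows $x'$ elsewhere.
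This passage has the same exit as $x'$.
Its value of $Y$ differs from $Y(x')$ by at most $1/\rho$ times the absolute rewards of $x$ and $x'$ between $e^-$ and $v$.
For fixed $x$ and $x'$, these segments are disjoint for different $e$, because common vertices occur in the same order on both passages.
They thus contribute at most $2$ in total.

On the rest of $\Gamma_e$, the vertex $e^-$ is the last common one.
This happens for at most one $e$, and then the exits differ, so $\|Y(x)-Y(x')\|\leqslant2$.
Altogether,
\begin{equation}\label{eq:second}
\sum_eu_e^2p_e\|D_e\|\leqslant4 .
\end{equation}
Now $I_e^3$ is at most the product of the terms for $e$ in~\eqref{eq:first} and~\eqref{eq:second}.
The Cauchy--Schwarz inequality gives $\sum_eI_e^{3/2}\leqslant\sqrt8$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:acyclic}]
Let $N$ be the sum, over the entries and the reachable states of $A$, of the number of outgoing edges minus one.
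Then at least $N$ edges have $p_e\leqslant\frac12$.
For the vectors $I_e=(I^s_e)_{s\in K_0}$, Lemma~\ref{lem:influence} gives $\sum_e\|I_e\|^{3/2}\leqslant3k$.
So one of these edges has $\|I_e\|\leqslant(3k/N)^{2/3}$.

Either double $p_e$ or set it to zero, and rescale the other edges leaving $e^-$ proportionally.
A passage visits $e^-$ at most once, so $\E_s[Y]$ changes by exactly $\pm u^s_ep_eD^s_e/(1-p_e)$.
The matrix with rows $\E_s[Y]$ thus changes by $\pm D$, where
\[
\|D\|^2\leqslant\tfrac14\eta(N),\qquad \eta(j)=16\,(3k/j)^{4/3}.
\]
Neither outcome increases $N$, and the second one lowers it.
Both keep the rewards and add no transitions, so $\rho$ remains a valid bound.

Choose $N_0=O(k^7/\eps^6)$ such that $\sum_{j>N_0}\eta(j)\leqslant\eps^2/k$.
Let $\Psi$ be the squared distance of the current matrix from the original one, plus $\sum_{N_0<j\leqslant N}\eta(j)$.
If $N>N_0$, then the average change in $\Psi$ over the two outcomes is at most $\frac14\eta(N)-\frac12\eta(N)$.
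So one of them lowers $\Psi$ by at least $\frac14\eta(N)$.

Initially, $\Psi\leqslant\eps^2/k\leqslant1$.
For a model with $m$ transitions, we therefore reach $N\leqslant N_0$ after $O(m^{4/3})$ steps.
Each step needs one forward and one backward pass over the acyclic graph.
At the end, each row of the error has Euclidean norm at most $\eps/\sqrt k$, which gives the bounds on both $H'$ and $W'$.
\qed
\end{proof}

\section{Conclusion and Future Work}

We showed that, up to an additive error, path abstraction need not destroy the shape of a model.
On any orientable surface, a set of states that is left with probability one can be replaced by a number of states polynomial in the size of its boundary, the genus and $1/\eps$, without leaving the surface.
An acyclic set can be replaced by a small minor of itself, on any graph.

Several questions remain open.
The replacement in Theorem~\ref{thm:surface} need not be a minor, and we do not know whether cyclic sets in arbitrary graphs have $\eps$-abstractions of polynomial size that are minors.
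The same theorem preserves the ER of a passage from each source, but not its division among the exits.
We also make no claim about the time needed to find the replacement, and its size is far above the near-linear size known for reversible chains~\cite{LS18}.
Finally, a relative error in place of our additive one would make the guarantee independent of the number of passages, and would extend it to rare events.

\end{document}
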